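# Short proofs of transmission-rate bounds for event-triggered stabilization with delay and disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** A postmark that shows only the day of the week still dates a letter, provided the mail is known to be fast enough. In the same way, a controller can date an event from a cyclic label and the arrival time of a packet. We use this observation and one growth estimate to give short proofs of the rate bounds of Khojasteh, Hedayatpour, Cortés, and Franceschetti for an unstable scalar linear plant with a fixed triggering threshold, bounded delay, and bounded disturbance. The sufficient bound is proved for nonempty packets and a threshold that is large enough relative to the disturbance. The necessary bound is proved, as in the original, for minimal interval quantizers and a disturbance no larger than the drift at the threshold. Both bounds are slightly improved. The sufficiency argument also covers complex plants whose gain has positive real part, with a packet size that does not depend on the imaginary part.

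## I. Introduction

When a feedback loop passes through a digital channel, stabilization requires a minimum flow of information, which data-rate theorems quantify [2], [3]. With event-triggered communication, part of this information travels in the transmission times. The works [4], [5] show that an arbitrarily small payload rate is then enough if the delay is sufficiently small, and [6] gives delay-dependent bounds for containability. The work [7] treats every bounded delay for plants without disturbances.

The work [1], parts of which were announced in [8], adds bounded disturbances. Its two main results are a sufficient condition [1, Thm. 1] and a necessary condition [1, Thm. 2] on the transmission rate. The first rests on a two-stage encoder and the inversion of an exponential inequality. The second is assembled from four lemmas, one of which distinguishes three configurations of quantization cells. An extension to complex plants [1, Thm. 4] needs a longer trigonometric estimate and further auxiliary parameters. The later work [9] treats nonlinear plants, but with a different triggering rule and a different bound. We know of no shorter proofs of these three theorems.

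We give a direct argument for each, using no result of [1].

1. *Sufficiency.* When the threshold is large enough relative to the disturbance, the sensor sends a sign and one residue. A single application of the mean value theorem bounds the error.
2. *Necessity.* For the minimal quantizers of [1], and a disturbance no larger than the drift at the threshold, we exhibit one trajectory whose error is reset to exactly half the threshold at every reception. The bound is read off this trajectory.
3. *Complex plants.* When the gain has positive real part, we measure the phase in a rotating frame. The real proof then applies with one extra term.

Packets in the sufficiency results are nonempty. Read literally, [1, Thm. 1] also allows empty packets, but it is false in that case (Remark 1).

Several ingredients are borrowed. Sending a sign and a time stamp, and predicting the error exponentially, is the architecture of [1], [7]. Their timing bits, read as a binary number, already form a residue. Our label is the standard modulo quantizer for coding with side information [10, Sec. 3.1], and is related to the colorings of the line in [11]. The outward disturbance and the merging of adjacent cells appear in [1, Lemma 7]. Rotating coordinates are a familiar device for complex eigenvalues [2]. The stability estimate in Proposition 1 is the one in [1], and is included for completeness.

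## II. Problem formulation

We write $\log$ for the base-2 logarithm, with $\log 0=-\infty$, and $|w|_t=\sup_{0\le s\le t}|w(s)|$. The plant is

$$\dot x=Ax+Bu+w,\qquad |w(t)|\le M, \tag{1}$$

where $A>0$, $B\neq0$, and $w$ is measurable. The $k$th packet has $g(t_s^k)$ bits. It is sent at time $t_s^k$ and arrives intact at time $t_c^k$. The delay $\Delta_k=t_c^k-t_s^k$ is an unknown number in $[0,\gamma]$. We omit $k$ when discussing a single event.

Between receptions, the controller's estimate obeys $\dot{\hat x}=A\hat x+Bu$. Whatever the input $u$, the error $z=x-\hat x$ therefore obeys

$$\dot z=Az+w. \tag{2}$$

**Assumption 1.** The sensor and the controller have synchronized clocks, and the sensor knows $z(t)$.

As in [1], the second requirement is met if the sensor knows $\hat x(0)$ and receptions are acknowledged instantly, since it can then run a copy of the decoder.

The *information transmission rate* is

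$$R_s=\limsup_{n\to\infty}\frac{\sum_{k=1}^n g(t_s^k)}{\sum_{k=1}^n (t_s^{k+1}-t_s^k)},$$

and is zero if only finitely many packets are sent.

**Definition 1.** The plant is *input-to-state practically stable* (ISpS) if

$$|x(t)|\le \xi(|x(0)|,t)+\psi(|w|_t)+\iota(\gamma)+\vartheta(|w|_t,\gamma)\qquad\text{for all }t\ge0 .$$

Here $\xi\in\mathcal{KL}$, the functions $\psi$ and $\iota-\iota(0)$ are of class $\mathcal K_\infty$, $\iota(0)\geq 0$, and $\vartheta$ is of class $\mathcal K_\infty$ in each argument when the other is positive.

## III. Event-triggered design

Fix a threshold $J>0$ and assume $|z(0)|<J$. The sensor transmits when $|z|=J$ and no packet is in transit. At reception, the controller forms an estimate $\bar z(t_c)$ of $z(t_c)$ and adds it to $\hat x$, so that

$$z(t_c^+)=z(t_c)-\bar z(t_c).$$

A rule for producing the packets and the values $\bar z(t_c)$ is a *quantization policy*. For a given $\rho_0\in(0,1)$, the design goal is

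$$|z(t_c^+)|\le\rho_0J\qquad\text{at every reception.} \tag{3}$$

Call $w=M\operatorname{sign}(z)$ the *outward disturbance*. For $0<y\le y'$, set

$$T(y,y')=\frac1A\ln\frac{Ay'+M}{Ay+M}.$$

The next lemma contains all we need about the error dynamics.

**Lemma 1.** If no update occurs between times $s$ and $t\ge s$, then

$$\big|z(t)-e^{A(t-s)}z(s)\big|\le\frac{|w|_t}{A}\big(e^{A(t-s)}-1\big). \tag{4}$$

Without an update, $|z|$ needs time at least $T(y,y')$ to rise from a value at most $y$ to $y'$. Under the outward disturbance, it rises from $y$ to $y'$ in exactly this time.

*Proof.* By (2), the left side of (4) equals $\big|\int_s^te^{A(t-\tau)}w(\tau)\,d\tau\big|$, which gives (4). Hence $A|z(t)|+M\le e^{A(t-s)}(A|z(s)|+M)$, with equality under the outward disturbance when $z(s)\ne0$. ∎

**Proposition 1.** Suppose (3) holds and every packet has at most $g$ bits. Then there is no Zeno behavior, and

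$$R_s\le \frac{gA}{\ln\frac{AJ+M}{\rho_0AJ+M}}. \tag{5}$$

Moreover, $u=-K\hat x$ renders the plant ISpS whenever $\kappa=BK-A>0$.

*Proof.* By (3) and Lemma 1, triggers are at least $T(\rho_0J,J)>0$ apart. This excludes Zeno behavior and gives (5).

The error exceeds $J$ only while a packet is in transit, so (4) gives $|z(t)|\le Je^{A\gamma}+|w|_t(e^{A\gamma}-1)/A$. Since $\dot x=-\kappa x+BKz+w$,

$$|x(t)|\le e^{-\kappa t}|x(0)|+\frac{|w|_t}{\kappa}+\frac{|BK|J}{\kappa}e^{A\gamma}+\frac{|BK|}{\kappa A}|w|_t\big(e^{A\gamma}-1\big).$$

These are the four terms of Definition 1. ∎

## IV. Sufficient and necessary conditions on the transmission rate

We first construct one policy that works for all realizations of the delay and disturbance. We then construct, for each minimal policy, one realization that forces a high rate.

### A. Sufficient transmission rate

*1) Quantization policy.* The arrival time locates $t_s$ to within $\gamma$, and a cyclic label refines this.

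**Lemma 2.** Let $N\ge1$ be an integer. The sensor can assign one of $N$ labels to $t_s$ so that the label and $t_c$ determine a number $\hat\Delta\in[0,\gamma]$ with

$$|\Delta-\hat\Delta|\le\frac{\gamma}{2\max\{1,N-1\}}\le\frac{\gamma}{N}.$$

*Proof.* If $N=1$ or $\gamma=0$, take $\hat\Delta=\gamma/2$. Otherwise let $h=\gamma/(N-1)$, and use the label $\lfloor t_s/h\rfloor \bmod N$. The integer $\lfloor t_s/h\rfloor$ is one of the $N$ consecutive integers ending at $\lfloor t_c/h\rfloor$, so the label identifies it. This confines $\Delta$ to a subinterval of $[0,\gamma]$ of length at most $h$. Let $\hat\Delta$ be its midpoint. ∎

*2) Packet size.* Define

$$D=\frac MA\big(e^{A\gamma}-1\big),\qquad \eta=e^{-A\gamma}\Big(\rho_0-\frac DJ\Big). \tag{6}$$

**Theorem 1.** Consider the system of Sections II and III with $J>D/\rho_0$. For every integer

$$g\ge\max\Big\{1,\;1+\log\frac{A\gamma}{\eta}\Big\}, \tag{7}$$

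there is a policy with $g$-bit packets that achieves (3) for all delays and disturbances. Consequently, there is no Zeno behavior, (5) holds, and $u=-K\hat x$ renders the plant ISpS if $BK>A$.

*Proof.* Send $\sigma=\operatorname{sign}z(t_s)$ and the label of Lemma 2 with $N=2^{g-1}$. By (7), $A|\Delta-\hat\Delta|\le A\gamma/N\le\eta$. Set $\bar z(t_c)=\sigma Je^{A\hat\Delta}$. By (4) and the mean value theorem on $[0,\gamma]$,

$$|z(t_c^+)|\le J\big|e^{A\Delta}-e^{A\hat\Delta}\big|+D\le Je^{A\gamma}\eta+D=\rho_0J .$$

Proposition 1 gives the remaining claims. ∎

Under the same condition on $J$, the packet size required in [1, Thm. 1] is

$$g\ge\bar g:=\max\Big\{0,\;1+\log\frac{Ab\gamma}{\ln(1+\eta)}\Big\},\qquad b>1 .$$

Since $\ln(1+\eta)\le\eta$, every positive integer $g\geq\bar g$ satisfies (7). Theorem 1 thus contains that result for all nonempty packets, including the size $\max\{1,\lceil\bar g\rceil\}$ that [1] prescribes for implementation.

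**Remark 1 (Empty packets).** The restriction $g\ge1$ cannot be removed, even when $\bar g=0$. With $w=0$, the initial errors $\pm J/2$ trigger at the same instant. With zero delay and empty packets, the controller makes the same correction in both cases. One of the two errors then remains at least $J$ in magnitude, violating (3). •

**Remark 2 (Rounding).** In [1], the rate bound (5) is also stated with the real number $\bar g$ in place of $g$. This form holds whenever $\bar g\ge1$, if packets may differ in length and the controller sees the length. Put $g=\lfloor\bar g\rfloor$, and use as labels the $N=2^g-1$ strings of fewer than $g$ bits. The first bound of Lemma 2 gives $A|\Delta-\hat\Delta|\le A\gamma/2^g\le\eta$, and the rest of the proof is unchanged.

For $\bar g<1$, the unrounded form is false in general. Take $M>\rho_0AJ$ and $\gamma$ so small that $J>D/\rho_0$ and $\bar g=0$. After each reception, the disturbance can steer $z$ to zero and then to either of $\pm J$, in bounded time. As in Remark 1, one of the two choices needs a nonempty packet. Hence $R_s>0$ for some realization. •

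### B. Necessary transmission rate

*1) Minimal policies.* Suppose $M\le AJ$, and let

$$L=\Big(J+\frac MA\Big)\big(e^{A\gamma}-1\big),\qquad\text{so that}\qquad T(J,J+L)=\gamma .$$

If $z(t_s)=J$, then (4) gives $J\le z(t_c)\le J+L$. Under the outward disturbance, each of these values occurs for some delay. The set of possible values of $z(t_c)$ is therefore

$$\Omega=[-J-L,-J]\cup[J,J+L].$$

The necessary condition of [1] concerns policies that ensure $|z(t_c^+)|\le J$ with the smallest possible packet. We spell out this hypothesis in the form in which it is used in [1, Lemmas 5 and 7].

**Assumption 2.** At each event, the policy partitions $\Omega$ into finitely many intervals, called *cells*, of length at most $2J$. The partition may change between events, but does not depend on the delay of the current packet. In addition:

- (i) $g(t_s)$ is at least the logarithm of the number of cells;
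- (ii) $\bar z(t_c)$ is the center of the cell containing $z(t_c)$;
- (iii) any two adjacent cells have total length greater than $2J$.

Property (iii) holds whenever the number of cells is least, since otherwise two cells could be merged. The assumption is an idealization, as the sensor does not know $z(t_c)$ when it transmits. Like [1, Thm. 2], the next result makes no claim about policies outside this class.

*2) Lower bound on the rate.* Let $\beta=T(J,3J)=\frac1A\ln\big(1+\frac{2AJ}{AJ+M}\big)$.

**Theorem 2.** Suppose $M\le AJ$. For every control law and every policy satisfying Assumption 2, there are an initial condition, a disturbance, and delays $\Delta_k\le\min\{\beta,\gamma\}$ for which

$$R_s\ge A\,\frac{\max\Big\{0,\;\log\Big(\big(1+\frac{M}{AJ}\big)\big(e^{A\gamma}-1\big)\Big)\Big\}}{\ln\dfrac{5AJ/2+M}{AJ/2+M}} . \tag{8}$$

*Proof.* The right side is $\max\{0,\log(L/J)\}/T(J/2,5J/2)$, so we may assume $L>J$. Since $\Omega$ has measure $2L$, there are at least $L/J$ cells, and every packet has at least $\log(L/J)$ bits. It remains to keep the triggering intervals at most $T(J/2,5J/2)$.

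Start from $z(0)=J/2$ and apply the outward disturbance throughout. Consider a trigger with $z(t_s)=J$; the other sign is symmetric. List the cells of $[J,J+L]$ from left to right. One of the first two is longer than $J$, by (iii) or, if there is only one cell, because $L>J$. The first such cell begins at or before $2J$, so its center $c$ is at most $3J$. The point $y=c-J/2$ lies in the interior of this cell, and $J<y\le5J/2$.

Deliver the packet when $z$ reaches $y$. The delay is $T(J,y)\le\min\{\beta,\gamma\}$. By (ii), $|z(t_c^+)|=J/2$ exactly, so the construction repeats indefinitely. By Lemma 1, the triggering interval is

$$T(J,y)+T(J/2,J)=T(J/2,y)\le T(J/2,5J/2).\qquad∎$$

The bound in [1, Thm. 2] has the same numerator as (8). Its denominator is

$$\ln\Big(\Big(1+\frac{2AJ}{AJ+M}\Big)\frac{AJ+M}{AJ/2+M}\Big)=\ln\frac{3AJ+M}{AJ/2+M}.$$

Theorem 2 therefore implies that result, with $5/2$ in place of $3$.

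## V. Extension to complex linear systems

Now let $x,u,w$ and $B\ne0$ be complex, and let $A=a+i\omega$ with $a>0$. The triggering rule and the goal (3) are unchanged, with $|\cdot|$ denoting the modulus.

Since $|e^{At}|=e^{at}$, inequality (4) holds with $a$ in place of $A$ on its right side. The proof of Proposition 1 then applies with $a$ in place of $A$ in the bounds and with $\kappa=\operatorname{Re}(BK-A)$. Define $D$ and $\eta$ by (6), also with $a$ in place of $A$.

**Theorem 3.** Let $\lambda\ge1$ be an integer such that $\epsilon:=2\sin(\pi/2^{\lambda+1})<\eta$. For every integer

$$g\ge\max\Big\{\lambda,\;\lambda+\log\frac{a\gamma}{\eta-\epsilon}\Big\}, \tag{9}$$

there is a policy with $g$-bit packets that achieves (3) for all delays and disturbances. Consequently, (5) holds with $a$ in place of $A$, and $u=-K\hat x$ renders the plant ISpS if $\operatorname{Re}(BK-A)>0$.

*Proof.* The number $v=e^{-i\omega t_s}z(t_s)/J$ has modulus one. Send the nearest $2^\lambda$-th root of unity $\hat v$, which satisfies $|v-\hat v|\le\epsilon$. Send also the label of Lemma 2 with $N=2^{g-\lambda}$. We have

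$$e^{A\Delta}z(t_s)=Je^{i\omega t_c}e^{a\Delta}v,$$

and the controller knows $e^{i\omega t_c}$ exactly. Set $\bar z(t_c)=Je^{i\omega t_c}e^{a\hat\Delta}\hat v$. By (4), the mean value theorem, and (9),

$$|z(t_c^+)|\le J\big|e^{a\Delta}v-e^{a\hat\Delta}\hat v\big|+D\le Je^{a\gamma}\Big(\epsilon+\frac{a\gamma}{N}\Big)+D\le\rho_0J.\qquad∎$$

**Remark 3.** The packets of [1, Thm. 4] also contain $\lambda$ phase bits. That theorem requires

$$g\ge\lambda+\log\frac{ab\gamma}{\ln\frac{1+\eta}{1+\epsilon+\sqrt{2\zeta}}},\qquad b>1,$$

together with several side conditions, where $\zeta\ge0$ accounts for the rotation during the timing error. For this bound to be finite, the denominator must be positive, which forces $\epsilon<\eta$. The denominator is then at most $\eta-\epsilon$. Thus every integer $g\ge\lambda$ admitted there satisfies (9), and no condition involving $\omega$ is needed. •

## VI. Conclusions

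We have reproved the sufficient and necessary rate conditions of [1] from a growth estimate, a cyclic label, and one explicit trajectory. The bounds are slightly sharper, and for complex plants the sufficient packet size no longer depends on the oscillation frequency. The sufficient conditions require nonempty packets. The necessary condition remains tied to $M\le AJ$ and to the minimal quantizers of Assumption 2, and we have not closed the gap between the two bounds.
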